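# Binary hierarchies of clusters in weakly coupled neuronal populations with slow plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that spike timing-dependent plasticity can build a hierarchy of frequency clusters from an unconnected population, and we identify the cluster sizes. The model consists of a fixed number $N$ of identical, periodically spiking neurons with independent noise and a symmetric plasticity rule with hard bounds. We assume that the synapses are synchronizing, shift the firing rate, and are potentiated by synchronous firing. The potentiation window is narrow, the learning is slow, and the coupling is weak, with the limits taken in this order. The noise is weak and tied to the learning rate. From zero weights and random phases, the population then forms, with probability close to one, synchronized clusters whose sizes are the powers of two in the binary expansion of $N$. The formation time is at most of the order of the inverse noise intensity, while the lifetime is at least exponential in it. For the associated phase model in the same regime, we also show that a state of separated clusters is long-lived exactly when all their sizes are different.

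## Author summary

Simulated networks with synaptic plasticity often break into a few groups of very unequal size, each firing at its own rate. This paper describes a regime in which the whole process can be followed rigorously. The firing rate of a group depends on its size. Groups of different size therefore slip past each other too quickly to become connected. Groups of equal size have the same rate, so once noise brings them into phase, they stay together and fuse. Two single neurons form a pair, two pairs form a group of four, and so on, as in the carrying of digits in binary addition. A population of 200 neurons ends up in groups of 128, 64 and 8.

## Introduction

Röhr, Berner, Lameu, Popovych and Yanchuk [1] simulated identical Hodgkin-Huxley (HH) neurons with symmetric spike timing-dependent plasticity (STDP). They found synchronized clusters with different frequencies and strongly unequal sizes, whose beating produces a slow modulation of the mean field. Related states occur for bursting neurons [2] and for adaptively coupled phase oscillators [3, 4]. These observations raise the question of how a population of identical elements arrives at a hierarchy, and which sizes it selects.

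Existing theory mostly starts from a given partition. For sinusoidal coupling and adaptation, Berner, Schöll and Yanchuk [5] constructed multi-cluster solutions and gave stability conditions. The instability of evenly sized two-cluster states of splay type was shown in [6]. Feketa, Schaum and Meurer [7] gave sufficient conditions for the local stability of prescribed clusters. Nucleation of clusters was studied for nonidentical oscillators by simulation and a reduced description in [8]. The closest work to ours is the planar two-cluster model of [1]. From it we take the idea that a frequency mismatch keeps clusters apart and that its absence lets them fuse. To our knowledge, no earlier theorem derives the sizes of such a hierarchy from an unstructured initial state.

In this paper we follow a spiking network from zero weights to its long-lived state. For fixed $N$, a narrow potentiation window, slow learning, suitably weak noise and weak coupling, we show that the sizes are given by the binary expansion of $N$. The rule behind this, that only equal sizes merge, is known in other settings. It is the diagonal kernel of aggregation theory [9], and it underlies Glaisher's bijection for integer partitions [10]. Here it is derived from the neuronal dynamics.

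The main difficulty is that a fusion does not take place in isolation. It begins and ends in resonance with other clusters, and in between the fusing pair passes those clusters a number of times that diverges as learning slows down. One has to show that these passages neither capture nor rearrange them.

The paper is organized as follows. We introduce the spiking network and its phase model and state the results. We then study two clusters with different frequencies, the meeting of clusters of equal size, and their fusion. Finally, we compare the phase model with the spiking network and give the criterion on the plasticity function.

## Materials and methods

### Model

We consider $N\ge2$ neurons with states $X_i\in\mathbb R^m$:

$$
dX_i=\Big[f(X_i)+g\sum_{j\ne i}\kappa_{ij}\,p(X_i,X_j)\,e_V\Big]d\tilde t+\mu\,e_V\,d\tilde\beta_i . \tag{1}
$$

Here $f$ and $p$ are smooth, $e_V$ is the unit vector of the membrane potential $V$, and the $\tilde\beta_i$ are independent Brownian motions. The weights satisfy $\kappa_{ij}\in[0,1]$. The HH network of [1] has this form, with $p$ proportional to $(E_r-V_i)s_j$ and $g=\kappa_{\max}/N$. We use white noise in place of the random pulse trains of [1].

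A spike is recorded when $V_i$ reaches a level $V_{\rm th}$, provided it has been below a lower level $V_{\rm re}$ since the previous spike or the start. Once $i$ and $j$ have both fired, each spike of either causes the update

$$
\kappa_{ij}\to\min\{1,\max\{0,\kappa_{ij}+\delta W(\Delta t_{ij})\}\},\qquad
W(\Delta t)=c_pe^{-|\Delta t|/\tau_p}-c_de^{-|\Delta t|/\tau_d}. \tag{2}
$$

The lag $\Delta t_{ij}$ is the difference of their latest spike times, and all parameters are positive. Simultaneous spikes are processed in turn. We make three assumptions.

**(A1)** The isolated neuron has an exponentially stable limit cycle $\Gamma$ of period $T$. On it, $V$ takes each of the values $V_{\rm th}$ and $V_{\rm re}$ exactly twice per period, with nonzero derivative.

Let $\vartheta$ be the asymptotic phase near $\Gamma$, with the spike at phase $0$, and let $\Gamma(u)$ be the point of phase $u$. With the phase response curve $Z(u)=\partial_V\vartheta(\Gamma(u))$, put

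$$
H(x)=\frac1{2\pi}\int_0^{2\pi}Z(u)\,p(\Gamma(u),\Gamma(u+x))\,du,\qquad z^2=\frac1{2\pi}\int_0^{2\pi}Z(u)^2du .
$$

**(A2)** $h:=H(0)\ne0$ and $\gamma:=H'(0)>0$.

**(A3)** $c_p>c_d(1+e^{-T/\tau_d})$.

Assumption (A2) says that synchronous input changes the firing rate and that synchrony is attracting. Both effects appear in the simulations of [1], but we do not verify (A1) and (A2) rigorously for the HH equations. Assumption (A3) holds for the values $c_p=2$, $c_d=1.6$, $\tau_d=5$ ms and $T\approx15$ ms used there.

We measure time, learning rate and noise intensity relative to the coupling:

$$
t=g\tilde t,\qquad \varepsilon=\frac{\delta}{gT},\qquad D=\frac{\mu^2z^2}{g}. \tag{3}
$$

Throughout the paper, $D=\varepsilon^\alpha$ with a fixed $\alpha\in(1,2)$.

### Phase model

As $g\to0$, the network converges (Proposition 7) to

$$
d\theta_i=\sum_{j\ne i}\kappa_{ij}H(\theta_j-\theta_i)\,dt+\sqrt D\,d\beta_i,\qquad
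\dot\kappa_{ij}=\varepsilon G(\theta_j-\theta_i). \tag{4}
$$

A negative rate is replaced by zero at $\kappa_{ij}=0$, and a positive rate at $\kappa_{ij}=1$. The update function, introduced in [1], is

$$
G(x)=W\Big(\frac{xT}{2\pi}\Big)+W\Big(T-\frac{xT}{2\pi}\Big),\qquad 0\le x\le2\pi . \tag{5}
$$

We study (4) for any $2\pi$-periodic $H\in C^3$ satisfying (A2), and any even $2\pi$-periodic Lipschitz function $G$ with

$$
\begin{gathered}
G(x)\ge a\,(1-x/\eta)\ \text{ on }[0,\eta],\qquad G(x)\le-a\min\{1,\,x/\eta-1\}\ \text{ on }[\eta,\pi],\\
|G|\le b,\qquad |G'|\le b/\eta .
\end{gathered} \tag{6}
$$

The constants $a,b>0$ are fixed, and $\eta$ is the half-width of the potentiation window.

## Results

### Emergence of the binary hierarchy

Let $\mathcal P$ be a partition of the neurons into blocks. The network *holds* $\mathcal P$ on a time interval, with accuracy $\xi$, if the following three conditions are met.

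- Inside each block, $\kappa_{ij}>1-\xi$ and the phases differ by less than $\xi$ throughout the interval.
- Between blocks, $\kappa_{ij}<\xi$ throughout the interval.
- For neurons $i\in A$ and $j\in B$, the mean velocity of $\theta_i-\theta_j$ over the interval differs from $h(|A|-|B|)$ by less than $\xi$.

For the spiking network the phases are $\vartheta(X_i)$, and time is the variable $t$ of (3).

**Theorem 1.** *Assume (A1)–(A3), and fix $N$, $\alpha\in(1,2)$ and $\xi\in(0,\frac12)$. There is $L<\infty$ such that the following holds when first $\tau_p$, then $\varepsilon$, and then $g$ are chosen small enough.*

*Start the network (1), (2) with zero weights and independent uniform phases on $\Gamma$. With probability at least $1-\xi$, it holds on $[L/D,\,e^{\chi/D}]$, with accuracy $\xi$, a partition whose block sizes are the distinct powers of two that sum to $N$. The constant $\chi>0$ does not depend on $\varepsilon$ or $g$.*

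Thus each cluster is larger than all smaller clusters together, and the number of clusters is the number of ones in the binary expansion of $N$. The membership of the clusters is random, but their sizes are not.

The theorem follows from a more general result on the phase model. We call two blocks of equal size *twins*. A partition is *admissible* if it, and every partition obtained from it by successively uniting twins, has the following property: if there are twins of size $n$, then no block has size strictly between $n$ and $2n$. Partitions into powers of two are admissible. So is one block of size greater than $N/2$ together with single neurons.

**Theorem 2.** *Fix $N,H,a,b,\alpha$, and $d>0$, $\xi\in(0,\frac12)$. There are $L$ and $\eta_0$ such that for every $\eta<\eta_0$ the following holds with some $\chi>0$ and for all small $\varepsilon$.*

*Start (4) with weights $1$ and equal phases inside the blocks of $\mathcal P$, weights $0$ between blocks, and twins at phase distance at least $d$. Then, with probability at least $1-\xi$:*

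*(a) If $\mathcal P$ has no twins, the network holds $\mathcal P$ on $[0,e^{\chi/D}]$ with accuracy $\xi$.*

*(b) If $\mathcal P$ has twins, some weight between twins reaches $1/N$ before time $L/D$.*

*(c) If $\mathcal P$ is admissible, the network holds on $[L/D,e^{\chi/D}]$, with accuracy $\xi$, a partition obtained from $\mathcal P$ by uniting twins until none remain.*

### Two clusters with different frequencies

#### Notation

The letters $c,C$, with or without numerical index, denote positive constants that depend only on $N,H,a,b$. In particular, they do not depend on $\eta$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with all other parameters fixed, including $\eta$. The exponent $q>0$ depends only on $\alpha$ and may be decreased from line to line. Differential inequalities hold almost everywhere.

Fix $d_0\in(0,1)$ with $H'\ge\gamma/2$ on $[-d_0,d_0]$. We may assume $d\le d_0$, and we take $\eta$ much smaller than every separation $d$ that occurs.

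Put $\rho=1/\ln(1/\varepsilon)$ and $\nu=\sqrt D/\rho$. Since $1<\alpha<2$,

$$
\varepsilon\le\nu=O(\varepsilon^{1/2+q}),\qquad (\varepsilon\nu+\nu^3)/D=O(\varepsilon^q). \tag{7}
$$

Let $\mathcal N$ be the event that

$$
\sqrt D\,|\beta_i(t)-\beta_i(t')|\le\nu\max\{1,|t-t'|^{1/2}\}\quad\text{for all } i \text{ and all } t,t'\le\varepsilon^{-3}.
$$

Gaussian tail bounds and a union bound give $\mathbb P(\mathcal N)\to1$.

Subtract from $\theta_i$ the difference between $\sqrt D\beta_i$ and its linear interpolation at integer times, and call the result $\varphi_i$. On $\mathcal N$,

$$
|\varphi_i-\theta_i|\le\nu,\qquad \Big|\dot\varphi_i-\sum_{j\ne i}\kappa_{ij}H(\varphi_j-\varphi_i)\Big|\le C\nu . \tag{8}
$$

For a block $A$ we choose lifts of the phases that are close to each other. We write $\Theta_A$ and $\Phi_A$ for the means of $\theta_i$ and $\varphi_i$ over $A$, and $s_A=\max_{i,j\in A}(\varphi_i-\varphi_j)$ for the *spread*. The *distance* of two blocks is that of $\Theta_A$ and $\Theta_B$ on the circle.

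Since $G$ is even, symmetric weights stay symmetric. A weight $\kappa$ driven by a phase difference $\psi$ from time $t_0$ on has the following elementary properties.

- **(W1)** If $\tilde\kappa$ is driven by $\tilde\psi$, then $\frac{d}{dt}|\kappa-\tilde\kappa|\le\varepsilon|G(\psi)-G(\tilde\psi)|$.
- **(W2)** $\kappa(t)^2\le\kappa(t_0)^2+2b\varepsilon\int_{t_0}^t\kappa$. The same holds for an average of weights.
- **(W3)** Until it reaches $1$, we have $\kappa(t)=\max\{\kappa(t_0)+\varepsilon\int_{t_0}^tG(\psi),\ \kappa^0(t)\}$, where $\kappa^0(t)=\max_{t'\in[t_0,t]}\varepsilon\int_{t'}^tG(\psi)$.
- **(W4)** While $\psi$ is at distance at least $\eta(1+x)$ from $2\pi\mathbb Z$, with $0<x\le1$, the weight decreases at rate at least $a\varepsilon x$ until it vanishes. Hence $\int\kappa\le\kappa(t_0)^2/(2a\varepsilon x)$.

#### Cohesion and frequency of a cluster

**Lemma 3.** *Let $F_A=\sum_{i\in A,\,j\notin A}\kappa_{ij}+\sum_{i\ne j\in A}(1-\kappa_{ij})$. Suppose that (8) holds with $\nu\le\eta/4$. While $s_A\le\eta/2$, the weights inside $A$ do not decrease, and*

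$$
\dot s_A\le-cs_A+C(F_A+\nu),\qquad |\dot\Phi_A-h(|A|-1)|\le C(s_A^2+F_A+\nu).
$$

*Proof.* All phase differences in $A$ lie in the window, where $G\ge0$. For $i\in A$, we have $\dot\varphi_i=\sum_{j\in A}H(\varphi_j-\varphi_i)-h$ up to an error $C(F_A+\nu)$. Since $H'\ge\gamma/2$, this sum is smaller for the leading neuron than for the trailing one by at least $\gamma s_A/2$. Its average over $i$ has no term linear in the phase differences, which gives the second inequality. ∎

#### Passage of one cluster through another

The next lemma bounds the weights between clusters with a slowly varying frequency mismatch $v$. It also shows that their accumulated effect depends, to leading order, only on the mismatch and not on the positions of the clusters.

**Lemma 4.** *There are $c_0,C_0$ with the following property for small $\eta$ and $\varepsilon$. Let $\kappa$ be driven on $[t_0,t_1]$ by $\psi=\Psi+r$, where $\Psi$ is Lipschitz and*

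$$
\kappa(t_0)\le3\varepsilon,\qquad |r|\le2\eta,\qquad \dot\Psi/v\in[\tfrac12,2].
$$

*Assume that $v$ is monotone and Lipschitz with $|\dot v|\le N|h|b\varepsilon$, and that $v_0=\min|v|$ satisfies $\varepsilon\eta\le c_0v_0^2$. Put $\ell=C_0(1+\eta/v_0)$.*

*(a) We have $\kappa\le\kappa(t_0)+C\varepsilon\eta/|v|$. For $t\ge t_0+\ell$, we have $\kappa\le C\varepsilon\eta/|v|$.*

*(b) For every subinterval $J$,*

$$
\int_J\kappa\le3\varepsilon|J|+C\varepsilon\eta^2v_0^{-2}\big(1+|J|\max_J|v|\big).
$$

*(c) There is a number $M$, depending only on $G$, $H$ and the sign of $v$, such that for every interval $J\subset[t_0+\ell,t_1]$,*

$$
\Big|\int_J\Big(\kappa H(\psi)-\frac{\varepsilon M}{|v|}\Big)dt\Big|\le\frac{C\varepsilon}{\min_Jv^2}+C\int_J\frac{\varepsilon E}{|v|}\,dt .
$$

*Here $E(t)$ is the essential supremum of $|r|+|\dot\Psi/v-1|+\varepsilon/v^2$ over $[t-\ell,t]$.*

*Proof.* Call a maximal time interval on which $\Psi$ is within $4\eta$ of $2\pi\mathbb Z$ a *passage*. Outside passages, $G(\psi)\le-a$. A passage on which $\min|v|=v_*$ lasts at most $16\eta/v_*$.

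Within any interval $[t',t]$, each passage except the slowest adjoins, on its slower side, a complete gap between passages. Since $|v|$ is monotone, this gap lasts at least $(2\pi-8\eta)/(2v_*)$. So the passages other than the slowest fill at most a fraction $C\eta$ of the interval. For small $\eta$, this gives

$$
\int_{t'}^tG(\psi)\le-\frac a2(t-t')+\frac{C\eta}{\min_{[t',t]}|v|}. \tag{9}
$$

The right side is negative if $t-t'>C\eta/v_0$. On shorter intervals $v$ changes by at most $C\varepsilon\eta/v_0\le v_0/2$, so the minimum is at least $|v(t)|/2$. Hence $\kappa^0(t)\le C\varepsilon\eta/|v(t)|$, and the maximum defining $\kappa^0(t)$ is attained with $t-t'\le C\eta/|v(t)|$.

The first term in (W3) is at most $\kappa(t_0)+\kappa^0(t)$, and by (9) it is negative for $t\ge t_0+\ell$. In particular, the upper bound $1$ is never reached. This proves (a).

Next, $\kappa^0(t)>0$ only if $[t-C\eta/v_0,t]$ meets a passage. The interval $J$ meets at most $2+|J|\max_J|v|$ passages. Multiplying the resulting bound on the support of $\kappa^0$ by $C\varepsilon\eta/v_0$ gives (b).

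For (c), let $v>0$; the other case is symmetric. Put $K(x)=\max_{u\ge0}\int_{x-u}^xG$. By (9) with $v=1$, this maximum is attained at some $u\le C\eta$, and $0\le K\le C\eta$. For $t\in J$ and $0\le t-t'\le C\eta/v(t)$, we have

$$
|\psi(t')-\Psi(t)+v(t)(t-t')|\le CE(t).
$$

Since $\kappa=\kappa^0$ on $J$ and $|G'|\le b/\eta$, it follows that $|\kappa-\varepsilon K(\Psi)/v|\le C\varepsilon E/v$. So $\kappa H(\psi)$ differs from $\varepsilon(KH)(\Psi)/v$ by at most $C\varepsilon E/v$.

Let $M$ be the mean of $KH$, and let $U(x)=\int_0^x(KH-M)$, which is periodic. The derivative of $\varepsilon U(\Psi)/v^2$ differs from $\varepsilon\big((KH)(\Psi)-M\big)/v$ by at most $C\varepsilon E/v$. Integration over $J$ gives (c). ∎

### Meeting of clusters of equal size

We describe the evolution through two closed sets of states. For $k=1,2$, a state is *$k$-clustered* along $\mathcal P$ if:

- the weights are symmetric and equal $1$ inside blocks;
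- the phases in each block differ by at most $k\varepsilon^{1/3}$;
- the weights between blocks of different size are at most $k\varepsilon$.

Twins are *$d$-separated* if their distance is at least $d$ and all weights between them vanish.

A **$d$-rest state** is a $1$-clustered state in which all twin pairs are $d$-separated, with at most one exception, whose weights are at most $\rho^2\sqrt\varepsilon$.

A **$d$-seed** for the twins $A,B$ is a $2$-clustered state in which $A$ and $B$ have distance at most $\eta-\rho$ and mutual weights at most $\sqrt\varepsilon$, and all other twin pairs are $d$-separated.

**Proposition 5.** *Let $\mathcal P$ have twins. For $d,\xi>0$ there are $d'\in(0,d]$, $L$ and $\eta_0$ such that the following holds for $\eta<\eta_0$ and small $\varepsilon$. From any $d$-rest state, a $d'$-seed is reached before time $L/D$ with probability at least $1-\xi$.*

*Proof.* **Step 1: Brownian events.** For twins $A,B$ of size $n$, put

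$$
Y_{AB}(\tau)=\Theta_B(0)-\Theta_A(0)+\frac{\sqrt D}{n}\Big(\sum_{j\in B}\beta_j-\sum_{i\in A}\beta_i\Big)(\tau/D).
$$

These are Brownian motions whose covariances do not depend on $\varepsilon$ or $\eta$. Choose $L$ so that a given one hits $2\pi\mathbb Z$ before time $L-1$ with probability at least $1-\xi/3$.

Two different twin pairs give a nondegenerate planar Brownian motion that starts at distance at least $d$ from $(2\pi\mathbb Z)^2$. The probability that it comes within $x$ of this lattice before time $L$ tends to zero with $x$, uniformly in such starting points. So we can choose $d'\le d/2$ such that, with probability at least $1-\xi/3$, no two of the $Y$ are simultaneously within $2d'$ of $2\pi\mathbb Z$ before time $L$. Take $\eta_0\le d'/100$.

If some twins start at distance at most $\eta-\rho$, the initial state is already a seed. Otherwise, let $\tau_0$ be the first time at which some $Y$, say $Y_{AB}$, is within $\eta+\rho$ of $2\pi\mathbb Z$. We order and lift this pair so that $Y_{AB}(\tau_0)\in(\eta-\rho,\eta+\rho]$.

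By the strong Markov property and Brownian scaling, two further events have probability tending to one. During $[\tau_0,\tau_0+\rho]$, no $Y$ moves by more than $\rho^{1/3}$, and $Y_{AB}$ reaches $Y_{AB}(\tau_0)-4\rho$. We work on all these events and on $\mathcal N$.

**Step 2: twins diffuse freely, apart from their own coupling.** Let $F$ be the sum of all weights between twins, and $I(t)=\int_0^tF$. Let $t_*$ be the first time at which some twins have distance $\eta-\rho$, or $I=1$, or $t=L/D$. Up to $t_*$, property (W2) gives $F\le C\sqrt\varepsilon$.

Apply Lemma 3 to each block. For blocks $S,S'$ of different size, apply Lemma 4(a) with $\Psi=\Phi_{S'}-\Phi_S$ and $v=h(|S'|-|S|)$. While the state is $2$-clustered, these give the stronger bounds $\varepsilon^{1/3}+O(\sqrt\varepsilon)$ for the spreads and $\varepsilon+C\varepsilon\eta$ for the weights. Hence it remains $2$-clustered up to $t_*$. More precisely, every spread is at most $\bar s+O(\nu)$, where

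$$
\bar s(t)=2\varepsilon^{1/3}e^{-ct}+C\int_0^te^{-c(t-t')}F(t')\,dt',\qquad \bar s=O(\varepsilon^{1/3}),\qquad \int_0^{t_*}\bar s=O(1).
$$

Let $\Pi_S$ be the part of the drift of $\Theta_S$ that comes from twins of $S$. We claim that, with probability tending to one, for all twins $S,S'$ and all $t\le t_*$,

$$
\Theta_{S'}(t)-\Theta_S(t)=Y_{SS'}(Dt)+\int_0^t(\Pi_{S'}-\Pi_S)+O(\varepsilon^q). \tag{10}
$$

There are two other parts of the drift. The first is the input from blocks of a different size. In Lemma 4(c) we have $E=O(\nu+\bar s+F)$, because $\ell=O(1)$, $|\dot F|=O(\varepsilon)$ and $\dot{\bar s}\ge-c\bar s$. The total error is therefore $O(\varepsilon+\varepsilon\nu/D)=O(\varepsilon^q)$. The leading terms are the same for $S$ and $S'$ and cancel.

The second is the internal drift. Put $n=|S|$, $x_i=\theta_i-\Theta_S$ and $Q=\sum_{i\in S}x_i^2$. By Taylor's formula, the internal drift of $\Theta_S$ is $h(n-1)+H''(0)Q+O(|x|^3)$. Itô's formula gives

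$$
dQ=\big[-2\gamma nQ+(n-1)D+O\big(|x|^3+|x|(\varepsilon+F)\big)\big]dt+2\sqrt D\sum_{i\in S}x_i\,d\beta_i .
$$

Since $|x|=O(\bar s+\nu)$, the error terms have integral $O(\varepsilon^q)$ by (7). The martingale, stopped when $|x|$ exceeds $2N\varepsilon^{1/3}$, has variance $O(\varepsilon^{2/3})$ at time $L/D$. By Doob's inequality it stays below $\varepsilon^{1/4}$ in absolute value with probability tending to one. Hence

$$
\int_0^tQ=\frac{(n-1)Dt}{2\gamma n}+O(\varepsilon^q).
$$

The leading term is again the same for $S$ and $S'$, and (10) follows.

**Step 3: entering the window.** While all twin distances are at least $\eta+\rho/2$, property (W4) gives $I=O(\rho^3)$. By (10), the phase differences of twins then follow the $Y$ up to $o(\rho)$. So this situation lasts until $t_0=\tau_0/D$, which may be zero. At $t_0$, the distance of $A$ and $B$ is at most $\eta+3\rho/2$, and all other twin distances are at least $2d'-o(1)$.

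The other twin pairs have zero weights at $t_0$. Only the exceptional pair of the rest state needs an argument. If it is not $A,B$, then $A$ and $B$ started at distance at least $d$, so $t_0\ge cd^2/\nu^2$ on $\mathcal N$. Its weights vanish much earlier, within time $O(\varepsilon^{-1/2})$.

Now let $t_0\le t\le\min\{t_*,t_0+\rho/D\}$. While $I\le\rho^{1/4}$, all twin distances change by $o(1)$, so the other pairs stay $d'$-separated. By the symmetry of the weights,

$$
\Pi_B-\Pi_A=-\frac1{|A|}\sum_{i\in A,\,j\in B}\kappa_{ij}\big[H(\theta_j-\theta_i)-H(\theta_i-\theta_j)\big]\le-c\eta F .
$$

Therefore (10) yields

$$
\eta-\rho\le\Theta_B-\Theta_A\le\eta+2\rho+Y_{AB}(Dt)-Y_{AB}(\tau_0)-c\eta\,\big(I(t)-I(t_0)\big).
$$

This shows that $I=O(\rho^{1/3})$, so the bound $\rho^{1/4}$ is never reached. It also shows that $t_*$ occurs before $Y_{AB}$ has dropped by $4\rho$. At $t_*$, the distance of $A$ and $B$ is thus $\eta-\rho$, and their weights are $o(\sqrt\varepsilon)$ by (W2). The state is a $d'$-seed. ∎

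### Fusion in the presence of other clusters

**Proposition 6.** *Let $A,B$ be twins of size $n$ in $\mathcal P$, and let $\mathcal P'$ be obtained by uniting them. For $\eta<\eta_0(d)$ and small $\varepsilon$, the following holds on $\mathcal N$ for every solution that starts at a $d$-seed for $A,B$.*

*(a) The mean weight between $A$ and $B$ reaches $1/(2n)$ within time $O(1/\varepsilon)$.*

*(b) If no block has size strictly between $n$ and $2n$, the solution reaches a $(d/5)$-rest state or a $(d/5)$-seed along $\mathcal P'$ within time $O(1/\varepsilon)$.*

*Proof.* We prove (b) and obtain (a) on the way. We choose a small $\lambda$, then a large $R$, and then a small $\eta$, all depending on $d$. Constants $C_*$ may depend on $\lambda$ and $R$ but not on $\eta$.

Put $P=A\cup B$ and call the other blocks *spectators*. Let $y=\Phi_B-\Phi_A$, with lifts chosen so that $|y(0)|<\eta$, and let $s=s_A+s_B$. Let $\sigma$ be the mean of the weights between $A$ and $B$, and $\Delta$ the difference between the largest and the smallest of them. In this proof, $F$ is the sum of all weights between different blocks of $\mathcal P'$.

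While $|y|\le\eta$ and the spreads are at most $\eta/2$, we have

$$
\tfrac{d}{dt}|y|\le-\gamma\sigma|y|+C(F+\sigma s+s^2+\nu), \tag{11}
$$

$$
|\dot\Phi_P-h(n-1+n\sigma)|\le C(\sigma y^2+s^2+F+\nu), \tag{12}
$$

$$
\dot s\le-cs+C(\Delta+F+\nu),\qquad \dot\Delta\le C\varepsilon\eta^{-1}(s+\nu). \tag{13}
$$

Indeed, the mutual coupling contributes $-n\sigma[H(y)-H(-y)]$ to $\dot y$, up to $C\sigma s$. This gives (11). Inequality (12) follows from the symmetry of the weights and $|H(x)+H(-x)-2h|\le Cx^2$. Since $H$ is increasing here, the input from $B$ to the leading neuron of $A$ exceeds that to the trailing neuron by at most $C\Delta$, and likewise with $A,B$ exchanged. With the proof of Lemma 3, this gives the first part of (13). The second part is (W1).

Suppose that $|y|\le\eta$ and $F\le\sqrt\varepsilon$ up to a time of order $1/\varepsilon$. Gronwall's inequality for $\Delta+C_1\varepsilon\eta^{-1}s$, with $C_1$ large, gives $\Delta=O(\sqrt\varepsilon)$. By (13) and Lemma 3, every block $S$ of $\mathcal P$ then satisfies

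$$
s_S\le C\varepsilon^{1/3}e^{-ct}+O(\sqrt\varepsilon). \tag{14}
$$

In particular, $s_S^2+\nu=O(\varepsilon^{1/2+q})$.

**Step 1: leaving the first resonance.** Put $I(t)=\int_0^t\sigma$. Consider the maximal interval in $[0,\rho^{-1}\varepsilon^{-1/2}]$ on which $I\le\lambda$, $|y|\le\eta$, $F\le\sqrt\varepsilon$, and all other twin pairs of $\mathcal P$ have distance at least $d/2$.

On it, these other pairs have zero weights, and $\sigma\le C\sqrt\varepsilon$ by (W2). Lemmas 3 and 4(a) bound the weights between blocks of different size by $3\varepsilon$, so $F=O(\varepsilon)$. Hence twin distances change by at most $C\lambda+o(1)<d/20$, and (11) gives

$$
|y|\le(\eta-\rho)e^{-\gamma I}+O(\varepsilon^q).
$$

By (6), we obtain $\dot\sigma\ge c\varepsilon(\rho+I)$. Thus $I\ge c\varepsilon\rho t^2$, and the interval ends at a time $t_1$ with $I(t_1)=\lambda$. Integrating $\sigma\dot\sigma\ge c\varepsilon I\dot I$, we find

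$$
c\lambda\sqrt\varepsilon\le\sigma(t_1)\le C\sqrt\varepsilon,\qquad |y(t_1)|\le\eta(1-2c_1\lambda).
$$

**Step 2: growth of the weights.** We follow the solution until the time $t_2$ at which $\sigma=1-\lambda\sqrt\varepsilon$. Put $w=\min\{\sigma,1-\sigma\}$. We assume the following bounds on an interval starting at $t_1$ and improve each of them strictly. By continuity, they then hold up to $t_2$.

- (i) $|y|\le\eta(1-c_1\lambda)$.
- (ii) $F\le\sqrt{\eta\varepsilon}$.
- (iii) Twin spectators have distance at least $d/2$, and hence zero weights.

By (i) and (14), each weight between $A$ and $B$ grows at rate at least $c\lambda\varepsilon$ until it equals $1$. So

$$
c\lambda\varepsilon\le\dot\sigma\le b\varepsilon,\qquad w\ge c\lambda\sqrt\varepsilon,\qquad t=O(1/\varepsilon).
$$

It takes a time of order $1/\varepsilon$ for $\sigma$ to go from $\frac14$ to $\frac12$. Thus (11) and (14) give $|y|=O(\sqrt\varepsilon)$ whenever $\sigma\ge\frac12$.

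*Improvement of (ii).* Give $P$ the effective size $m_P=n+n\sigma$, and each spectator the size $m_S=|S|$. For two blocks $S,S'$ of $\mathcal P'$ that are not twin spectators, take $\Psi=\Phi_{S'}-\Phi_S$ and $v=h(m_{S'}-m_S)$. No size lies strictly between $n$ and $2n$, so $|v|\ge|h|w$. This is the only use of that hypothesis in Steps 1 and 2. By (12), (14) and Lemma 3,

$$
|r|\le|y|+O(\varepsilon^q),\qquad |\dot\Psi/v-1|\le C(y^2+F/w)+O(\varepsilon^q). \tag{15}
$$

Since $F/w\le C\sqrt\eta/\lambda$, Lemma 4 applies for small $\eta$. It gives

$$
F\le C\varepsilon+C\varepsilon\eta/w, \tag{16}
$$

which improves (ii).

Split the time interval into $J_1=\{\sigma\le R\sqrt\varepsilon\}$, $J_3=\{1-\sigma\le R\sqrt\varepsilon\}$, and the part $J_2$ between them. The intervals $J_1$ and $J_3$ have length at most $C_*/\sqrt\varepsilon$. On either of them, each mismatch satisfies $|v|\ge|h|/2$ or $|v|\le C_*\sqrt\varepsilon$. Using Lemma 4(a) in the first case and Lemma 4(b) in the second, we obtain

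$$
\int_{J_1\cup J_3}F\le C_*\eta^2+o(1). \tag{17}
$$

*Improvement of (i).* On $J_1$, inequalities (11) and (17) give

$$
|y|\le\eta(1-2c_1\lambda)+C_*\eta^2+o(1)\le\eta(1-\tfrac32c_1\lambda).
$$

Throughout Step 2, inequalities (11) and (16) give

$$
\tfrac d{dt}|y|\le-\gamma\sigma|y|+C\varepsilon\eta/\sigma+O(\sigma\varepsilon^q). \tag{18}
$$

After $J_1$ we have $\varepsilon/\sigma\le\sigma/R^2$. For large $R$, the right side of (18) is then negative whenever $|y|\ge\eta/2$. This improves (i).

We also need the bound

$$
|y|\le C_2\,\varepsilon/\sigma^2+O(\varepsilon^q). \tag{19}
$$

For large $C_2$, it is trivial while $\sigma^2\le\max\{\sigma(t_1)^2,4b\varepsilon/\gamma\}$. Afterwards, the derivative of $C_2\varepsilon/\sigma^2$ is at least $-\gamma C_2\varepsilon/(2\sigma)$. So the right side of (19), with large enough constants, is a supersolution of (18).

*Improvement of (iii).* Let $S,S'$ be twin spectators. The noise changes $\Theta_{S'}-\Theta_S$ by $O(\nu/\sqrt\varepsilon)=o(1)$.

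The internal drift of $\Theta_S$ differs from $h(|S|-1)$ by at most $C(s_S^2+\nu^2)$. By Lemma 3,

$$
\int s_S^2\le O(\varepsilon^{2/3})+C\int(F^2+\nu^2)=o(1),
$$

because $F\le\sqrt\varepsilon$ and, by (16), $\int F=O(\ln(1/\varepsilon))$. The same holds for $S'$.

The input from other blocks during $J_1\cup J_3$ is bounded by (17). On $J_2$ we use Lemma 4(c). This interval starts after $t_1+\ell$, and on it $w$ changes by less than a factor of two over a time $\ell$. By (15), (16) and (19), we get $E\le C\varepsilon/w^2+O(\varepsilon^q)$. The leading terms $\varepsilon M/|v|$ are the same for $S$ and $S'$ and cancel. Since $dt\le C\,d\sigma/(\lambda\varepsilon)$, the remainder is at most

$$
\frac C{R^2}+C\int_{J_2}\frac\varepsilon w\Big(\frac\varepsilon{w^2}+O(\varepsilon^q)\Big)dt\le\frac C{\lambda R^2}+o(1).
$$

In total, the distance changes by at most $C/(\lambda R^2)+C_*\eta^2+o(1)<d/20$. With Step 1, it stays above $0.9d$. This improves (iii).

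For an arbitrary partition, the bound $|v|\ge|h|w$ still holds while $\sigma\le1/(2n)$. Stopping the argument there proves (a).

**Step 3: arrival at the second resonance.** From now on, twins refer to $\mathcal P'$, so the twins of $P$ are the spectators of size $2n$. At $t_2$, all spreads, including that of $P$, are $O(\sqrt\varepsilon)$, and the weights inside $P$ are at least $1-n^2\lambda\sqrt\varepsilon$. By Lemma 4(a), the weights between blocks of different size are at most $C\varepsilon\eta$. Those between twins are at most $C\eta\sqrt\varepsilon/\lambda\le\lambda\sqrt\varepsilon$.

While the weights between twins are at most $\sqrt\varepsilon$, Lemmas 3 and 4(a) keep the spreads $O(\sqrt\varepsilon)$ and the weights between different sizes below $C\varepsilon\eta\le\varepsilon$.

The weights inside $P$ grow at rate at least $a\varepsilon/2$, so they all equal $1$ at $t_3=t_2+2n^2\lambda/(a\sqrt\varepsilon)$. Up to $t_3$, the weights between twins are at most $C\lambda\sqrt\varepsilon$, and twin distances change by at most $C\lambda^2+o(1)$.

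At $t_2$, twin spectators are at least $0.9d$ apart. Hence at most one twin $S$ of $P$ is closer to $P$ than $0.4d$. By (W4), all other twin pairs are $0.3d$-separated at $t_3$. If there is no such $S$, we have reached a rest state.

Otherwise, let $y$, $\sigma$ and $I$ now refer to the pair $P,S$, with $I(t_3)=0$ and $|y(t_3)|\le d/2$. Let $t_4\ge t_3$ be the first time at which their distance is at most $\eta-\rho$ or all their weights are at most $\rho^2\sqrt\varepsilon$. Before $t_4$ we have $\sigma\ge\rho^2\sqrt\varepsilon/N^2$. So, while $I\le\sqrt\lambda$, the following hold:

- the elapsed time is $O(\rho^{-2}\varepsilon^{-1/2})$;
- the weights of the pair are below $\sqrt\varepsilon$, by (W2);
- the other twin distances change by at most $C\sqrt\lambda+o(1)$, so these pairs stay $(d/5)$-separated.

Inequality (11) holds for this pair, with $O(\varepsilon)$ in place of $F$. It gives

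$$
|y(t)|\le|y(t')|\,e^{-\gamma(I(t)-I(t'))}+O(\varepsilon^q),\qquad t_3\le t'\le t .
$$

Until $|y|$ is first at most $\eta(1+\lambda)$, property (W4) gives $I\le C\lambda$. Afterwards, the last inequality and $|y|\ge\eta-o(1)$ allow $I$ to increase by at most $\lambda/\gamma+o(1)$. So $I$ does not reach $\sqrt\lambda$, and $t_4-t_3=O(\rho^{-2}\varepsilon^{-1/2})$. The state at $t_4$ is a $(d/5)$-seed or a $(d/5)$-rest state. ∎

### The cascade of fusions

*Proof of Theorem 2.* We prove (a) for any rest state without twins. Let $\nu_0>0$ be a constant that is small compared with $\eta$, $\xi$ and $|h|$. The probability that $\sqrt D\beta_i$ varies by more than $\nu_0$ on a given unit interval is at most $Ce^{-c\nu_0^2/D}$. So for $\chi<c\nu_0^2$, with probability tending to one, (8) holds with $\nu_0$ in place of $\nu$ up to time $e^{\chi/D}$.

On this event, Lemmas 3 and 4(a) and a continuity argument show that the internal weights stay at $1$, the other weights stay below $2\varepsilon$, and

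$$
s_A\le C\nu_0,\qquad |\dot\Phi_A-h(|A|-1)|\le C\nu_0 .
$$

This proves (a).

The initial state of the theorem is a $d$-rest state. Part (b) follows from Propositions 5 and 6(a), since $2n\le N$ and $1/\varepsilon=o(1/D)$.

For (c), apply Proposition 5, with error probability $\xi/(2N)$, at each rest state that has twins, and Proposition 6(b) at each seed. We restart at the successive entrance times by the strong Markov property. Admissibility supplies the hypothesis of Proposition 6(b).

There are at most $N-1$ fusions. The successive separations $d,\ d'/5,\dots$ can be fixed in advance and do not depend on $\eta$, so one $\eta_0$ serves for all of them. With probability at least $1-\xi/2-o(1)$, a rest state without twins is reached before time $L/D$, for a larger $L$. Part (a) applies from then on. ∎

### Comparison of the phase model and the spiking network

Phase reduction [11] and the replacement of spike-based updates by a phase-dependent rule [1, 12] are standard. We include the argument because our setting combines noise with hard bounds.

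**Proposition 7.** *Assume (A1) and (A2). Fix $N$, $W$, $\varepsilon$, $D$ and a finite interval of the time $t$, and start the neurons on $\Gamma$ with zero weights. There is a constant $\omega$ such that, as $g\to0$, the weights and the phases*

$$
\theta_i^g(t)=\vartheta(X_i(t/g))-\Big(\frac{2\pi}{gT}+\omega\Big)t
$$

*converge in law, uniformly on this interval, to the solution of (4), (5) with the same initial data.*

*Proof.* With probability tending to one, all increments of $\mu\tilde\beta_i$ over unit intervals of $\tilde t$ are at most $g^{1/3}$. The coupling is $O(g)$ near $\Gamma$. Comparison with the exponentially stable unperturbed flow, on successive intervals of fixed length, shows that every neuron stays within $O(g^{1/3})$ of $\Gamma$. We may therefore stop the process on leaving a $g^{1/4}$-neighborhood of $\Gamma$.

Put $u_i=\vartheta(X_i)$. With independent Brownian motions $\hat\beta_i$ in the time $t$, Itô's formula gives

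$$
\begin{aligned}
d\theta_i^g={}&\Big[\sum_{j\ne i}\kappa_{ij}Z(u_i)\,p(\Gamma(u_i),\Gamma(u_j))+\frac D{2z^2}\,\partial_V^2\vartheta(\Gamma(u_i))-\omega+o(1)\Big]dt\\
&+\frac{\sqrt D}z\big(Z(u_i)+o(1)\big)\,d\hat\beta_i .
\end{aligned}
$$

The coefficients are bounded, so the $\theta^g$ are tight. During one period, which lasts $gT$, they change by $o(1)$, uniformly in probability. By (A1), each neuron spikes once per turn, at a phase $o(1)$. Hence the weights also change by $o(1)$ per period.

Take $\omega$ to be the mean over the cycle of the second drift term. Summing over periods shows that the integrated drift is $\int\sum_j\kappa_{ij}H(\theta_j^g-\theta_i^g)\,dt+o(1)$. The martingale parts are orthogonal and have quadratic variations $Dt+o(1)$.

Next consider a stretch of $k$ periods on which $\theta_j^g-\theta_i^g=x+o(1)$ modulo $2\pi$, with $x\in[0,2\pi]$. If $x$ is away from the endpoints, the spikes of $i$ and $j$ alternate, with lags near $xT/2\pi$ and $T-xT/2\pi$. Otherwise they come in close pairs. In either order, the first spike of a pair sees a lag near $T$ and the second a lag near $0$.

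In both cases the updates sum to $\delta\,[kG(x)+k\,o(1)+O(1)]$. Let $g\to0$ and then $k\to\infty$. The running sum of the unclipped updates then differs from $\varepsilon\int G(\theta_j^g-\theta_i^g)\,dt$ by $o(1)$, uniformly in probability.

In both (2) and (4), the weight is the image of the unclipped sum under the Skorokhod map on $[0,1]$. This map is Lipschitz in the supremum norm on right-continuous paths with left limits [13]. So the weights are tight, and by Lévy's characterization every limit point solves (4). The same Lipschitz property and Gronwall's inequality show that the solution of (4) is unique. ∎

### Criterion for the plasticity function

It remains to verify (6) for the function (5). Write $x=2\pi\tau_pu/T$ with $0\le u\le T/(2\tau_p)$. Then

$$
G=c_p\big(e^{-u}+e^{u-T/\tau_p}\big)-c_d\big(e^{-\tau_pu/\tau_d}+e^{(\tau_pu-T)/\tau_d}\big).
$$

As $\tau_p\to0$, this converges in $C^1$ on bounded intervals to $c_pe^{-u}-\bar c$, where $\bar c=c_d(1+e^{-T/\tau_d})$. Moreover,

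$$
G\le2c_pe^{-u}-2c_de^{-T/(2\tau_d)}.
$$

So $G$ is below a negative constant for $u\ge u_1$, where $u_1$ is large and independent of $\tau_p$.

Under (A3), the limit has the simple zero $u_*=\ln(c_p/\bar c)>0$, and we take $u_1\ge3u_*$. For small $\tau_p$, the derivative $dG/du$ is below a negative constant on $[0,u_1]$, and both $G$ and $dG/du$ are uniformly bounded. Hence $G$ has a single zero $\eta\sim2\pi\tau_pu_*/T$ in $[0,\pi]$, and (6) holds with $a,b$ independent of $\tau_p$.

The threshold in (A3) is sharp for the phase model. If $c_p<\bar c$, the same estimates give $G<0$ everywhere for small $\tau_p$, and no weight ever leaves zero.

*Proof of Theorem 1.* Choose $d$ so that the initial phases are pairwise at least $d$ apart with probability at least $1-\xi/3$. The partition into single neurons is admissible. Uniting twins produces only powers of two, and stops when these are distinct. They then form the binary expansion of $N$.

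Apply Theorem 2(c) with $\xi/3$, choosing first $\tau_p$ and then $\varepsilon$ small. A path that holds a partition with accuracy $\xi/3$ has a uniform neighborhood of paths that hold it with accuracy $\xi$. Proposition 7 on $[0,e^{\chi/D}]$ and the portmanteau theorem give the claim for small $g$. ∎

## Conclusion

In the regime of Theorem 1, symmetric STDP produces a geometric hierarchy of clusters without any heterogeneity or initial structure. Three effects combine. The frequency of a cluster encodes its size, slow learning connects only clusters with the same frequency, and noise brings those clusters into phase. The resulting sizes do not depend on the neuron model, as long as (A1)–(A3) hold.

The hierarchy also fixes the slow beats in the mean field. Clusters of sizes $2^k$ and $2^l$ beat at an angular frequency close to $g|H(0)|\,|2^k-2^l|$, far below the firing rate. Unless $N$ is a power of two, the beating proposed in [1] as a source of slow oscillations therefore arises spontaneously.

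The result is asymptotic. The number $N$ is fixed, and we have not estimated how small the parameters must be. The simulations of [1] lie outside this regime, since there clusters of sizes 41 and 9 still fuse. We have also not treated strong random initial weights, or the final state of non-admissible partitions, in which a fusing pair crosses the frequency of a third cluster.
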